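# Pointwise Confidence Bounds Suffice for Pessimistic Reinforcement Learning with Confounded Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic Q-learning competes with any policy that the offline data cover, provided its lower confidence bounds hold at all state-action pairs simultaneously. Statistical methods usually supply bounds at one point at a time. Wang, Shi, Luo and Sun (2024) left open whether such pointwise bounds suffice. We settle this question. The usual algorithm can fail unless the error probability of the bounds is exponentially small in the horizon $H$. We give a different algorithm that takes pointwise bounds of any fixed confidence level as a black box and attains the single-policy regret bound on an arbitrary state space. With $K$ actions it divides the data into $\widetilde O(H\log K)$ folds, only logarithmically more than ordinary sample splitting, and no algorithm can avoid this price in the worst case. A second algorithm pays, to first order, only the logarithm of the coverability coefficient, which is again necessary. For confounded data with a mediator, these results remove all-policy state coverage and global positivity. They also allow continuous actions and mediators, with a nearly minimax rate in the sample size for Lipschitz models whose mediator has dimension one or two.

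## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed record of past decisions. Such records rarely explore every option. The standard remedy is pessimism: at each step of Q-iteration, replace the fitted value by a lower confidence bound. The regret against any policy is then controlled by the widths of the bounds along that policy's own trajectories (Jin et al., 2021). Elsewhere, the bounds need only be valid.

This validity requirement is demanding. The bounds must hold at all state-action pairs simultaneously, and for regression targets that were themselves fitted. A standard error or a mean squared error bound concerns one fixed target at one fixed point. The difference can be large. For least squares with $d$ regressors and $n$ observations, a typical pointwise interval has width of order $\sqrt{d/n}$, whereas Scheffé's simultaneous band has width of order $d/\sqrt n$.

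The question is motivated by Wang et al. (2024), who study coupon allocation on a ride-hailing platform. Unrecorded events confound the logged decisions, and the final discount serves as a front-door mediator. They identify two obstacles to pessimism: fitted targets seem to require wasteful sample splitting, and it is unclear whether pointwise bounds yield any guarantee. Their PESCAL algorithm avoids both by penalizing only the mediator distribution. In exchange, its analysis requires the data to cover the states reached by every policy. It also needs finitely many actions and mediators, a positive floor on the mediator probabilities, and a confidence level tending to one.

### 1.1 Contributions

Let $H$ be the effective horizon, $K$ the number of actions and $N$ the sample size. Write $\Gamma_n$ for the width of a pointwise bound computed from $n$ observations, and $\rho^\pi$ for the discounted visitation distribution of a policy $\pi$.

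First, we show that inserting pointwise bounds into pessimistic Q-iteration can give constant regret even when $\Gamma_n=0$. Raising the confidence level separately at each iteration, by aggregating independent folds, requires order $H^2\log K$ folds (Theorem 1).

Second, our main result is an algorithm whose regret against every policy $\pi$ is at most
$$
H\,\mathbb E_{\rho^\pi}\Gamma_n+3\varepsilon,\qquad n\asymp \frac{N}{H\log(1/\varepsilon)\log(KH/\varepsilon)}
$$
(Theorem 2). This is the guarantee of split-sample pessimism with simultaneous bands, up to a logarithm in the fold size. The confidence level can be any positive constant, and a bound that fails may fail by any amount. No function class or covering number appears. The algorithm tolerates wrong bounds during the iteration, identifies them afterwards, and returns a policy that falls back on the correct ones.

Third, we show that the cost of splitting across iterations can be moved to a lower-order term. The leading term then has $n\asymp N/\log(C_{\rm cov}H/\varepsilon)$, where $C_{\rm cov}$ is the coverability coefficient (Theorem 3). A lower bound for all algorithms shows that the factor $\log C_{\rm cov}$ is necessary, and that it can be as large as $H\log K$ (Theorem 4).

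Finally, we construct pointwise bounds for the front-door backup on metric spaces (Theorem 5). This treats continuous actions and mediators, which Wang et al. (2024) list as a further open direction.

### 1.2 Related Works

The guarantees of Jin et al. (2021), Xiong et al. (2023) and Di et al. (2024) rest on one event on which the bounds hold at every pair. This is sometimes called pointwise pessimism. We call it *simultaneous* and use *pointwise* in its statistical sense. Ensemble methods (An et al., 2021) are popular in practice, and their analysis by Nguyen-Tang and Arora (2023) also proceeds through simultaneous validity. Version-space methods (Xie et al., 2021; Uehara and Sun, 2022) avoid confidence bands, but they optimize over a specified class and pay for its complexity. Jiang and Xie (2025) survey these approaches. Front-door adjustment in RL is studied by Wang, Yang and Wang (2021) and Shi et al. (2022).

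Our proofs use several earlier ideas:

- Amplifying confidence through order statistics of independent folds is classical (Nemirovski and Yudin, 1983; see also Kuchibhotla et al., 2024).
- Comparison with the uniformly random policy appears in Kearns et al. (1999), and coverability was introduced by Xie et al. (2023).
- Recursions indexed by a budget of errors occur in searching with lies (Rivest et al., 1980) and in robust MDPs (Mannor et al., 2012). Counting errors along space-time paths follows Rajagopalan and Schulman (1994).
- Policies that carry an index into earlier estimates appear in Bai et al. (2020).
- Theorem 3 uses a reference function, as do Sidford et al. (2018) and, under full feature coverage, Xiong et al. (2023).
- Theorem 4 places the standard hypercube instance for linear models (e.g., Zanette et al., 2021) at the leaves of a tree.

To our knowledge, the reduction in Theorem 2, including its schedule for sharing data and its audit, is new.

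### 1.3 Organization of the Paper

Section 2 gives the model and shows how the usual algorithm fails. Section 3 presents the two algorithms, and Section 4 states their guarantees and the lower bound. Section 5 treats continuous actions and mediators, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Confounded MDP with Mediator

The spaces of states, confounders, actions and mediators are standard Borel spaces $\mathcal S,\mathcal C,\mathcal A,\mathcal M$. Rewards lie in $[0,1]$. All maps are assumed jointly measurable.

**Assumption 1 (Front-door model).** From a state $S$, an offline transition is generated by
$$
C\sim p_c(\cdot|S),\quad A\sim p_a(\cdot|S,C),\quad M\sim p_m(\cdot|S,A),\quad (R,S')\sim p(\cdot|S,C,M).
$$
The data consist of $N$ i.i.d. tuples $(S,A,M,R,S')$, with an arbitrary distribution for $S$. A deployed policy chooses each action from the observed history, and the other kernels are unchanged.

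Let $p_b(\cdot|s)$ be the offline law of $A$ given $S=s$. Put $p_o(\cdot|s,\tilde a,m)=\int p(\cdot|s,c,m)\,\mathbb P(dc|s,\tilde a)$, which is a version of the offline law of $(R,S')$ given $(S,A,M)$. The deployed system is an MDP whose kernel is given by the front-door formula (Pearl, 2009):
$$
P(\cdot|s,a)=\iint p_o(\cdot|s,\tilde a,m)\,p_b(d\tilde a|s)\,p_m(dm|s,a).\tag{1}
$$
Taking $M=A$ and a constant confounder gives an arbitrary unconfounded MDP. Our general results therefore apply to ordinary offline RL too.

Fix $\gamma\in(0,1)$ and an initial distribution $\rho_0$. Let $H=(1-\gamma)^{-1}$ and $X_t=(S_t,A_t)$. For a possibly history-dependent policy $\pi$, define
$$
J(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi R_t\in[0,1],\qquad
\rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(X_t\in\cdot).
$$

Our algorithms choose actions from a set $\mathcal A_0\subset\mathcal A$ of finite size $K$. We fix a rounding map $\iota:\mathcal A\to\mathcal A_0$. If $\mathcal A$ is finite, take $\mathcal A_0=\mathcal A$ and let $\iota$ be the identity.

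### 2.2 The Pessimistic Principle and Pointwise Uncertainty Quantification

For $V:\mathcal S\to[0,1]$, consider the *responses*
$$
f_V(r,s')=(1-\gamma)r+\gamma V(s'),\qquad g_V(r,s')=\gamma V(s').
$$
For a response $f$, write $Pf(x)=\int f\,dP(\cdot|x)$. The Bellman backup is $\mathcal BV=Pf_V$. Only Algorithm 2 uses $g_V$.

A *procedure* takes a fold $\mathsf D$ of $n$ tuples and a response $f$, and returns a function $\ell(\mathsf D,f;\cdot):\mathcal S\times\mathcal A_0\to[0,1]$. Any internal randomness is regarded as part of the fold.

**Assumption 2 (Pointwise lower bounds).** There is a known $\alpha\in(0,1)$ such that, for every $n$, every fixed response $f$ and every fixed $x\in\mathcal S\times\mathcal A_0$,
$$
\mathbb P\{\ell(\mathsf D,f;x)\le Pf(x)\}\ge1-\alpha .
$$

Errors at different points may be arbitrarily dependent. The lower end of a valid 95% interval qualifies, as does a median-unbiased estimator with $\alpha=1/2$. Where the data are uninformative, the procedure may return zero.

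Put $\omega=(1-\alpha)/5$. A *width* is any function $\Gamma_n:\mathcal S\times\mathcal A\to[0,\infty)$ such that, for every response $f$ and every $(s,a)$,
$$
\mathbb P\{\ell(\mathsf D,f;s,\iota(a))<Pf(s,a)-\Gamma_n(s,a)\}\le\omega .\tag{2}
$$
The value $\Gamma_n(s,a)=1$ is always allowed. The algorithms do not need to know $\Gamma_n$.

*Split-sample pessimistic Q-iteration* starts from $V_0=0$ and runs $T$ iterations. Iteration $h$ applies the procedure to $f_{V_{h-1}}$ on $F_h$ fresh folds. It sets $Q_h(x)$ to some number between the smallest and largest outputs at $x$, such as their minimum or median, and puts $V_h(s)=\max_aQ_h(s,a)$. At time $t<T$, the policy is greedy for $Q_{T-t}$.

With $F_h=1$ and simultaneous bands, the argument of Jin et al. (2021) bounds the regret against $\pi$ by $H$ times the average band width under $\rho^\pi$, plus $\gamma^T$. This conclusion fails for pointwise bounds.

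**Theorem 1 (Failure of the usual iteration).** Let $K\ge2$ and $T>H\ge2$. Suppose that, for some integer $1\le D\le H-1$,
$$
F_{T-D-1}\le \frac{D\log K}{\log(1/\alpha)} .
$$
Then there are an MDP with $K$ actions and a procedure satisfying Assumption 2 with $\Gamma_n\equiv0$, for which split-sample pessimistic Q-iteration has expected regret at least $1/13$.

Thus one fold per iteration requires $\alpha<K^{-(\lfloor H\rfloor-1)}$. At a fixed confidence level, avoiding all these examples requires more than $\binom{\lfloor H\rfloor}{2}\log K/\log(1/\alpha)$ folds. The cause is that planning steers toward any point where a bound is too high, and exponentially many points may be within reach.

## 3 Audited Pessimistic Learning

Fix $\varepsilon\in(0,1/2]$ and put $T=\lceil H\log(1/\varepsilon)\rceil$, so that $\gamma^T\le\varepsilon$. A *batch* $\mathcal D$ is a collection of disjoint folds of equal size. If it has $F$ folds, let $q_u(\mathcal D,f)(x)$ be the $\lceil uF\rceil$-th smallest of the numbers $\ell(\mathsf D,f;x)$, $\mathsf D\in\mathcal D$. Maxima over actions are taken over $\mathcal A_0$, with a fixed rule for ties.

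### 3.1 Pessimistic Q-iteration with an Audit

We index value functions by the number $h$ of remaining steps and by a budget $b$ of wrong bounds that they can tolerate.

> **Algorithm 1 (Audited pessimistic Q-iteration).**
>
> 1. Put $F=\lceil\log(8KT^2/\varepsilon)/(2\omega^2)\rceil$ and $n=\lfloor N/(4TF)\rfloor$. Form disjoint batches $\mathcal D_1,\dots,\mathcal D_{2T}$ of $F$ folds each, and a further batch $\mathcal D_*$ of $(T+1)F$ folds. Every fold has $n$ tuples. Set $V_{0,b}=0$ for $0\le b\le T$.
> 2. *Search.* For $j=1,\dots,2T$, and for all $1\le h\le T$ and $0\le b\le T$ with $h+b=j$, compute
> $$U_{h,b}=q_{2\omega}(\mathcal D_j,f_{V_{h-1,b}}),\qquad Q_{h,b}=\min_{0\le i\le b}U_{h,i},\qquad V_{h,b}(s)=\max_aQ_{h,b}(s,a).$$
> 3. *Audit.* For all $h,b$, compute $W_{h,b}=q_{4\omega}(\mathcal D_*,f_{V_{h-1,b}})$.
> 4. *Output* the following policy $\widehat\pi$, which starts with $b=T$. At time $t<T$, put $h=T-t$ and play an action $A_t$ maximizing $Q_{h,b}(S_t,\cdot)$. Then, while $b\ge0$ and $U_{h,b}(X_t)>W_{h,b}(X_t)$, decrease $b$ by one. Once $b=-1$ or $t\ge T$, play a fixed action in $\mathcal A_0$.

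**Intuition behind the budget.** In position $(h,b)$, the policy promises the value $Q_{h,b}(X_t)$. Each of the entries $U_{h,b},U_{h,b-1},\dots,U_{h,0}$ is at least this large. So if the audit rejects one entry, the policy can rely on the next, at the cost of one unit of budget.

Three features keep the number of folds small. First, each entry depends only on entries with smaller $h+b$, so about $T^2$ entries share $2T$ batches. Second, the entries rejected along one trajectory have distinct values of $h+b$, so their error probabilities multiply. Third, the audit needs an exponentially small error probability, but all its targets are fixed before it starts, so one batch serves them all.

The algorithm calls the procedure $O(T^3F)$ times.

### 3.2 Reducing the Cost of Sample Splitting

In many problems, the set of reachable state distributions is much smaller than in Theorem 1. Let $C_{\rm cov}\ge1$ be a known number such that, for some probability measure $\nu$,
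$$
(1-\gamma)\sum_{t<T}\gamma^t\,\mathbb P^\pi(X_t\in\cdot)\le C_{\rm cov}\,\nu\quad\text{for every policy with actions in }\mathcal A_0.\tag{3}
$$
This is the coverability condition of Xie et al. (2023). The measure $\nu$ need not be known or related to the data.

Comparison with the uniform policy shows that $C_{\rm cov}=K^T$ is always valid. For a finite state space, so is $|\mathcal S|K$. Under the all-policy state coverage condition of Wang et al. (2024), with constant $c_1$, one may take $c_1K$, because every discounted visitation distribution is that of a stationary policy.

> **Algorithm 2 (Pessimistic Q-iteration with a reference).** Fix $\eta>0$.
>
> 1. Put $F'=\lceil\log(6THC_{\rm cov}/\varepsilon)/(2\omega^2)\rceil$. Form disjoint batches $\mathcal D_0,\dots,\mathcal D_{2T}$ of $F'$ folds each. The folds of $\mathcal D_0$ have size $n_1=\lfloor N/(2F')\rfloor$, and all others have size $n_2=\lfloor N/(4TF')\rfloor$. Set $V_0^\circ=V_0=0$.
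> 2. For $h=1,\dots,T$, compute $Q_h^\circ=q_{2\omega}(\mathcal D_h,f_{V^\circ_{h-1}})$ and $V_h^\circ(s)=\max_aQ_h^\circ(s,a)$.
> 3. For $h=1,\dots,T$, put $w_{h-1}=\min\{(V_{h-1}-V^\circ_{h-1})/\eta,\,1\}$ and compute
> $$G_h=q_{2\omega}(\mathcal D_0,f_{V^\circ_{h-1}})+\eta\,q_{2\omega}(\mathcal D_{T+h},g_{w_{h-1}}),$$
> $$Q_h=\max\{Q_h^\circ,\min(G_h,1)\},\qquad V_h(s)=\max_aQ_h(s,a).$$
> 4. *Output* the policy $\widetilde\pi$ that is greedy for $Q_{T-t}$ at time $t<T$ and arbitrary afterwards.

The large folds are used for every iteration, but only on targets that do not depend on them. The final pass uses small folds only for a correction of size at most $\eta$. Truncating this correction preserves pessimism, so the reference $V^\circ$ need not be accurate everywhere.

## 4 Theoretical Guarantees

Throughout, $N$ is large enough that the folds are nonempty. An unadorned $\mathbb E$ averages over the data.

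**Theorem 2 (Pointwise bounds suffice).** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every width $\Gamma_n$ and every policy $\pi$,
$$
\mathbb E[J(\pi)-J(\widehat\pi)]\le H\,\mathbb E_{\rho^\pi}\Gamma_n+3\varepsilon .
$$
Moreover, $\widehat v=\int V_{T,T}\,d\rho_0$ is an approximate lower bound on the achieved value: $\mathbb E(\widehat v-J(\widehat\pi))_+\le\varepsilon$.

The proof is in Supplementary S.2. Only the comparator's visitation distribution appears in the bound. Positivity of actions or mediators may fail elsewhere, and the values of other policies need not be identified. The level $\alpha$ enters through the number of folds and definition (2), and it does not have to tend to zero.

**Theorem 3 (Splitting is a lower-order cost).** Suppose that Assumptions 1 and 2 and condition (3) hold. For a policy $\pi$, put $y=H(\mathbb E_{\rho^\pi}\Gamma_{n_2}^2)^{1/2}$. Then Algorithm 2 satisfies
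$$
\mathbb E[J(\pi)-J(\widetilde\pi)]\le H\,\mathbb E_{\rho^\pi}\Gamma_{n_1}+\eta y+\frac{y^2}{4\eta}+3\varepsilon .
$$

The proof is in Supplementary S.3. For example, suppose that $\Gamma_n=\sigma/\sqrt n$ with $\sigma\in L^2(\rho^\pi)$. Take $\varepsilon=1/N$ and $\eta=N^{-1/4}$. For fixed $\alpha$, the leading term is of order
$$
H\,\mathbb E_{\rho^\pi}\sigma\cdot\sqrt{\frac{\log(C_{\rm cov}HN)}{N}},
$$
and the remainder is $\widetilde O(N^{-3/4})$ for a fixed problem. The all-policy constant enters the bound of Wang et al. (2024, Theorem 3) as $\sqrt{c_1}$. It enters here as $\sqrt{\log c_1}$, and is absent from Theorem 2.

We next show that the reduction in sample size is unavoidable, even for an algorithm that sees the raw data and knows the model class.

**Theorem 4 (Lower bound).** Let $H\ge2$, let $K\ge2$ be a power of two, and let $1\le D\le H$ be an integer. Put $d=D\log_2K$. There is a family of MDPs with $K$ actions and a common offline state-action distribution such that:

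(i) condition (3) holds with $\log_2C_{\rm cov}\le3d$;

(ii) a single procedure satisfies Assumption 2 throughout the family, with $\alpha=0.05$ and constant width $\Gamma_n=H^{-1}\sqrt{20d/n}$;

(iii) for every $N\ge d^2$, every algorithm has, on some member of the family,
$$
\mathbb E\Big[\sup_\pi J(\pi)-J(\widehat\pi)\Big]\ge\frac{d}{64\sqrt N}\ge\frac{H\,\Gamma_{N/d}}{300}.
$$

The proof is in Supplementary S.4. Consequently, a general guarantee of the form $O(H\,\mathbb E_{\rho^\pi}\Gamma_{N/L})$ requires $L\gtrsim\log C_{\rm cov}$. Taking $D=\lfloor H\rfloor$ gives $L\gtrsim H\log K$. Up to logarithmic factors in $H$ and $1/\varepsilon$, Theorem 2 attains the worst-case price with no additional remainder, and Theorem 3 attains the price at each level of coverability in its leading term.

## 5 Application to Continuous Actions and Mediators

We now construct a procedure for the front-door backup (1). It uses matching (Abadie and Imbens, 2006) and estimates no density. Suppose that $\mathcal S,\mathcal A,\mathcal M$ are Polish metric spaces of diameter at most one. Products carry the maximum metric.

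**Assumption 3 (Smoothness).** For a known $\Lambda\ge1$, the kernels $p_b$ and $p_m$ are $\Lambda$-Lipschitz in the Wasserstein-1 distance, and $p_o$ is $\Lambda$-Lipschitz in total variation.

On finite spaces, this always holds with the discrete metric and $\Lambda=1$.

Divide a fold into three parts of size $n'=\lfloor n/3\rfloor$, and fix $1\le k\le n'$. (If $n<3$, return zero.) For a query $x=(s,a)$, proceed as follows, breaking ties by index.

1. In the first part, find the $k$ tuples whose $(S,A)$ are nearest to $x$. Record their mediators $M_i$ and distances $e_{1i}$.
2. In the second part, find the $k$ tuples whose states are nearest to $s$. Record their actions $\tilde A_i$ and distances $e_{2i}$.
3. Match the points $z_i=(s,\tilde A_i,M_i)$ to distinct tuples of the third part, minimizing the total distance in $(S,A,M)$. Record the distances $e_{3i}$ and the responses $Y_i$.

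Let $\bar Y=k^{-1}\sum_iY_i$ and $\bar e=k^{-1}\sum_i(e_{1i}+e_{2i}+e_{3i})$. The procedure returns
$$
\ell(\mathsf D,f;x)=\big(\bar Y-\Lambda^2\bar e-3/\sqrt k\big)_+ .\tag{4}
$$

To state a rate, let $\mu$ be the offline law of $(S,A,M)$, and put $\nu_{s,a}=\delta_s\otimes p_b(\cdot|s)\otimes p_m(\cdot|s,a)$. Fix positive integers $d_s,d_a,d_m$ and a constant $c\ge1$. Call $(s,a)$ *covered* if, for all $u\in(0,1]$ and $\nu_{s,a}$-almost every $z$,
$$
\mathbb P\{(S,A)\in B((s,a),u)\}\ge\frac{u^{d_s+d_a}}c,\qquad
\mu(B(z,u))\ge\frac{u^{d_s+d_a+d_m}}c,\qquad
\nu_{s,a}(B(z,2u))\le c\,u^{d_a+d_m},
$$
where $B$ denotes a closed ball. On Euclidean cubes with densities bounded above and below, every pair is covered. The next theorem needs coverage only where the comparator goes.

**Theorem 5 (Continuous front-door learning).** Suppose that Assumptions 1 and 3 hold.

(i) For every $k$, procedure (4) satisfies Assumption 2 with $\alpha=0.05$.

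(ii) Let $\mathcal A=[0,1]^{d_a}$. Let $\mathcal A_0$ be an $N^{-1/2}$-net with $\log K=O(d_a\log N)$, and let $\iota$ round to the nearest point. Take $k=\lceil (n')^{2/(2+d_s+d_a)}\rceil$. Then Algorithm 1 satisfies, for every policy $\pi$,
$$
\mathbb E[J(\pi)-J(\widehat\pi)]\le C_0H\,u_n+H\rho^\pi(\text{uncovered pairs})+3\varepsilon,
$$
where $C_0$ depends only on $c,\Lambda,d_s,d_a,d_m$, and
$$
u_n=n^{-1/(2+d_s+d_a)}+(\log n/n)^{1/(d_s+d_a+d_m)} .
$$

(iii) On unit cubes, for $c$ sufficiently large depending on the dimensions, the minimax expected regret is at least a constant times $H^{-1}N^{-1/(2+d_s+d_a)}$, even if every pair is covered.

The proof is in Supplementary S.5. For $d_m\le2$, fixed $H$ and $\varepsilon=1/N$, the two bounds match up to logarithms. The rate $N^{-1/(2+d_s+d_a)}$ is that of unconfounded Lipschitz contextual bandits (Slivkins, 2014). With a scalar mediator such as a discount, confounding therefore does not change the exponent of $N$.

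## 6 Discussion

Pessimistic offline RL reduces to inference for one conditional mean at one point, at any fixed confidence level. In the worst case, the reduction divides the sample size by $H\log K$ up to logarithms, and this is necessary. When coverability is small, the first-order cost is only logarithmic.

Several limitations remain. Assumption 2 concerns the whole backup, for every bounded value function, and must hold at poorly covered pairs too. An asymptotic interval alone does not guarantee this. Theorems 2 and 3 use independent folds, which may be groups of independent trajectories, but we have not treated a single dependent trajectory. We have not optimized constants or run experiments. It remains open whether a Markov policy can attain the guarantee of Theorem 2, and what the minimax rate in Theorem 5 is when $d_m>2$.

---

# Supplementary Materials

Below, $\mathbb P^\pi$ and $\mathbb E^\pi$ refer to a deployed trajectory with the data held fixed. We use the fact that $\gamma^H\ge1/4$ when $H\ge2$.

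## S.1 Proof of Theorem 1

At the initial state, one action leads to an absorbing safe state that pays $\gamma^D/2$ per step. Every other action leads to the root of a complete $K$-ary tree of depth $D$. Actions select children in the tree, and its leaves are absorbing. All rewards outside the safe state are zero. The optimal value is $\gamma^{D+1}/2\ge1/8$, while entering the tree has value zero.

The procedure returns $Pf$ exactly, except as follows. Independently for each leaf and each fold, with probability $\alpha$ it returns $1$ for all actions at that leaf. It satisfies Assumption 2. It never underestimates, so $\Gamma_n\equiv0$ is a width.

Put $h=T-D-1\ge1$. By hypothesis, $K^D\alpha^{F_h}\ge1$. The probability that some leaf is reported as $1$ by all $F_h$ folds of iteration $h$ is therefore at least
$$
1-(1-\alpha^{F_h})^{K^D}\ge1-e^{-1}.
$$
On this event, $V_h=1$ at that leaf. Backups at the other kinds of state are exact. Hence $V_{T-1}\ge\gamma^D$ at the root of the tree, and $V_{T-1}\le\gamma^D/2$ at the safe state. The greedy policy enters the tree, so its expected regret is at least $(1-e^{-1})/8>1/13$. ∎

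## S.2 Proof of Theorem 2

The proof has four steps. We first record tail bounds for the empirical quantiles. We then show that the policy achieves its promised value unless a failure occurs, and that failure is unlikely. Finally, we compare the promised value with $J(\pi)$.

***Step 1.*** For a fixed response $f$ and fold size $n$, define the population quantile
$$
\kappa(f,x)=\inf\{v:\mathbb P(\ell(\mathsf D,f;x)\le v)\ge3\omega\}.
$$

**Lemma S1.** Let $\mathcal D$ consist of $L$ folds of size $n$. Fix $f$, $x\in\mathcal S\times\mathcal A_0$ and $(s,a)\in\mathcal S\times\mathcal A$, and write $q_u=q_u(\mathcal D,f)$. Each of the following events has probability at most $e^{-2L\omega^2}$:

(a) $q_{2\omega}(s,\iota(a))<Pf(s,a)-\Gamma_n(s,a)$;

(b) $q_{2\omega}(x)>\kappa(f,x)$;

(c) $q_{4\omega}(x)<\kappa(f,x)$;

(d) $q_{4\omega}(x)>Pf(x)$.

*Proof.* We have $q_u\le v$ exactly when at least a fraction $u$ of the outputs are at most $v$. Likewise, $q_u<v$ exactly when at least a fraction $u$ are below $v$. For a single fold, (2), the definition of $\kappa$ and Assumption 2 give, at the respective points,
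$$
\mathbb P(\ell<Pf-\Gamma_n)\le\omega,\quad \mathbb P(\ell\le\kappa)\ge3\omega,\quad \mathbb P(\ell<\kappa)\le3\omega,\quad \mathbb P(\ell\le Pf)\ge5\omega .
$$
Each listed event thus requires an average of $L$ i.i.d. indicators to deviate from its mean by at least $\omega$ in a specified direction. Hoeffding's inequality completes the proof. ∎

Put $\delta=e^{-2F\omega^2}\le\varepsilon/(8KT^2)$. By induction on $h+b$, the functions $U_{h,b},Q_{h,b},V_{h,b}$ depend only on $\mathcal D_1,\dots,\mathcal D_{h+b}$. In particular, $V_{h-1,b}$ and
$$
\kappa_{h,b}(x):=\kappa(f_{V_{h-1,b}},x)
$$
are determined by the batches preceding $\mathcal D_{h+b}$. Conditionally on those batches, Lemma S1 applies to $U_{h,b}$ with error probability $\delta$. Conditionally on all search batches, it applies to $W_{h,b}$ with error probability $\delta^{T+1}$. The same $\kappa_{h,b}$ serves in both cases because all folds have the same size.

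***Step 2.*** Fix the data and run $\widehat\pi$. Let $b_t$ be the budget on arrival at time $t$. Say that time $t<T$ is a *failure* if $b_{t+1}=-1$, or if $b_{t+1}\ge0$ and
$$
W_{T-t,b_{t+1}}(X_t)>\mathcal BV_{T-t-1,b_{t+1}}(X_t).
$$
Let $\tau$ be the first failure, with $\tau=T$ if there is none. Both $b_{t+1}$ and the occurrence of a failure at time $t$ are determined by $X_0,\dots,X_t$.

If $t<\tau$ and $h=T-t$, then $0\le b_{t+1}\le b_t$, and
$$
V_{h,b_t}(S_t)=Q_{h,b_t}(X_t)\le U_{h,b_{t+1}}(X_t)\le W_{h,b_{t+1}}(X_t)\le\mathcal BV_{h-1,b_{t+1}}(X_t).
$$
The three inequalities use, in order, the definition of $Q_{h,b}$, the rule for updating the budget, and the absence of failure. It follows that
$$
Z_t=(1-\gamma)\sum_{i<t}\gamma^iR_i+\gamma^tV_{T-t,b_t}(S_t),
$$
stopped at $\tau$, is a submartingale with values in $[0,1]$. When $\tau=T$, the variable $Z_T$ is at most the full normalized return. Therefore
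$$
\widehat v=\mathbb E^{\widehat\pi}Z_0\le\mathbb E^{\widehat\pi}Z_\tau\le J(\widehat\pi)+\mathbb P^{\widehat\pi}(\tau<T).\tag{S1}
$$

***Step 3.*** Fix a deterministic sequence $\mathbf x=(x_0,\dots,x_{T-1})$ in $\mathcal S\times\mathcal A_0$. We define two events concerning the data.

Let $E_1(\mathbf x)$ be the event that, for some $h$ and $b$,
$$
W_{h,b}(x_{T-h})<\kappa_{h,b}(x_{T-h})\quad\text{or}\quad W_{h,b}(x_{T-h})>\mathcal BV_{h-1,b}(x_{T-h}).
$$
By Lemma S1(c) and (d), $\mathbb P(E_1(\mathbf x))\le2T(T+1)\delta^{T+1}$.

Let $E_2(\mathbf x)$ be the event that there are integers $1\le h_0\le h_1\le\dots\le h_T\le T$ with
$$
U_{h_b,b}(x_{T-h_b})>\kappa_{h_b,b}(x_{T-h_b})\qquad\text{for every }b=0,\dots,T.\tag{S2}
$$
Fix one such sequence of integers. The batch indices $h_b+b$ increase strictly with $b$. The $b$-th inequality in (S2) is determined by the batches up to $h_b+b$. By Lemma S1(b), its conditional probability given all earlier batches is at most $\delta$. Successive conditioning bounds the probability of all $T+1$ inequalities by $\delta^{T+1}$. There are $\binom{2T}{T+1}\le4^T$ sequences, so $\mathbb P(E_2(\mathbf x))\le4^T\delta^{T+1}$.

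Now let $\mathbf X=(X_0,\dots,X_{T-1})$ be generated by $\widehat\pi$. Suppose that $\tau<T$ and that $E_1(\mathbf X)$ does not hold. Then the failure must be exhaustion of the budget. For each $b$, let $h_b$ be the number of remaining steps when the budget falls from $b$ to $b-1$. Larger budgets are spent earlier, so $h_0\le\dots\le h_T$. At each of these moments,
$$
U_{h_b,b}(X_{T-h_b})>W_{h_b,b}(X_{T-h_b})\ge\kappa_{h_b,b}(X_{T-h_b}).
$$
Hence $E_2(\mathbf X)$ holds. We have shown that $\tau<T$ implies $E_1(\mathbf X)\cup E_2(\mathbf X)$.

Let $\pi_{\rm u}$ choose actions uniformly from $\mathcal A_0$. For every dataset, the law of $\mathbf X$ under $\widehat\pi$ is at most $K^T$ times its law under $\pi_{\rm u}$. The latter law does not depend on the data. By Fubini's theorem and $4K\delta\le1$,
$$
\mathbb E\,\mathbb P^{\widehat\pi}(\tau<T)\le K^T\delta^{T+1}\{2T(T+1)+4^T\}\le(4T^2+1)\delta\le\varepsilon .
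$$
Together with (S1), this proves $\mathbb E(\widehat v-J(\widehat\pi))_+\le\varepsilon$.

***Step 4.*** Let $I_h(s,a)$ be the indicator that, for some $b$,
$$
U_{h,b}(s,\iota(a))<\mathcal BV_{h-1,b}(s,a)-\Gamma_n(s,a).
$$
By Lemma S1(a), $\mathbb EI_h(s,a)\le(T+1)\delta$ at every fixed pair.

The function $V_{h-1,b}$ is nonincreasing in $b$, so $\mathcal BV_{h-1,b}\ge\mathcal BV_{h-1,T}$. Also, $V_{h,T}(s)\ge\min_bU_{h,b}(s,\iota(a))$. Thus, for every $(s,a)$,
$$
V_{h,T}(s)\ge\mathcal BV_{h-1,T}(s,a)-\Gamma_n(s,a)-I_h(s,a).
$$
When $I_h=1$, this holds because all values lie in $[0,1]$. Telescoping along a trajectory of $\pi$ gives
$$
\widehat v\ge J(\pi)-\gamma^T-\sum_{t<T}\gamma^t\,\mathbb E^\pi[\Gamma_n(X_t)+I_{T-t}(X_t)].
$$
The policy $\pi$ does not depend on the data. Taking expectations,
$$
J(\pi)-\mathbb E\widehat v\le H\,\mathbb E_{\rho^\pi}\Gamma_n+\gamma^T+T(T+1)\delta\le H\,\mathbb E_{\rho^\pi}\Gamma_n+2\varepsilon .
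$$
Adding the conclusion of Step 3 proves the theorem. ∎

## S.3 Proof of Theorem 3

By construction, $V_h^\circ\le V_h\le1$, so $w_h$ takes values in $[0,1]$. Put
$$
\overline V_h=V_h^\circ+\eta w_h=\min\{V_h,V_h^\circ+\eta\}.
$$
Then $\mathcal B\overline V_h=\mathcal BV_h^\circ+\eta Pg_{w_h}$.

Algorithm 2 computes $3T$ quantile functions. Each uses a batch that is independent of its response. Lemma S1 therefore applies to each, with error probability $\delta'=e^{-2F'\omega^2}\le\varepsilon/(6THC_{\rm cov})$. Write $\widetilde v=\int V_T\,d\rho_0$.

***Step 1.*** Let $\mathcal E$ be the random set of pairs at which at least one quantile function exceeds its estimand $Pf$. Since $q_{2\omega}\le q_{4\omega}$, Lemma S1(d) gives $\mathbb E\nu(\mathcal E)\le3T\delta'$.

Outside $\mathcal E$, we have $Q_h^\circ\le\mathcal BV^\circ_{h-1}$ and $G_h\le\mathcal B\overline V_{h-1}$. Hence $Q_h\le\mathcal BV_{h-1}+\mathbb 1_{\mathcal E}$ everywhere. Telescoping along the greedy policy and applying (3) yields
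$$
\mathbb E[\widetilde v-J(\widetilde\pi)]\le HC_{\rm cov}\,\mathbb E\nu(\mathcal E)\le\varepsilon .\tag{S3}
$$

***Step 2.*** Let $I(s,a)$ indicate that event (a) of Lemma S1 occurs for at least one of the quantile functions, with the width for its fold size. Then $\mathbb EI(s,a)\le3T\delta'$. For all $(s,a)$,
$$
V_h^\circ(s)\ge\mathcal BV^\circ_{h-1}(s,a)-\Gamma_{n_2}(s,a)-I(s,a),\tag{S4}
$$
$$
V_h(s)\ge\mathcal B\overline V_{h-1}(s,a)-\Gamma_{n_1}(s,a)-\eta\Gamma_{n_2}(s,a)-I(s,a).\tag{S5}
$$

Fix the data and run $\pi$. Let $\mathcal H_t$ be the history up to and including $S_t$. Define $J_t$, $y_t$ and $y'_t$ as the conditional expectations, given $\mathcal H_t$, of
$$
(1-\gamma)\sum_{i=t}^{T-1}\gamma^{i-t}R_i,\qquad \sum_{i=t}^{T-1}\gamma^{i-t}\Gamma_{n_2}(X_i),\qquad \sum_{i=t}^{T-1}\gamma^{i-t}I(X_i),
$$
respectively. Telescoping (S4) gives $J_t-V^\circ_{T-t}(S_t)\le y_t+y'_t$.

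Let $\tau$ be the first time at which $V_{T-t}(S_t)>V^\circ_{T-t}(S_t)+\eta$, with $\tau=T$ if there is none. Before $\tau$, the functions $V_{T-t}$ and $\overline V_{T-t}$ agree at $S_t$. Telescoping (S5) up to $\tau$, and using $V_T\ge\overline V_T$, gives
$$
\mathbb E^\pi J_0-\widetilde v\le H\,\mathbb E_{\rho^\pi}\Gamma_{n_1}+\eta y+\mathbb E^\pi y'_0+\mathbb E^\pi\big[\gamma^\tau\{J_\tau-\overline V_{T-\tau}(S_\tau)\}\big].
$$
The expression in braces is zero when $\tau=T$. Otherwise $\overline V_{T-\tau}(S_\tau)=V^\circ_{T-\tau}(S_\tau)+\eta$, and the expression is at most
$$
y_\tau-\eta+y'_\tau\le\frac{y_\tau^2}{4\eta}+y'_\tau .
$$
By the Jensen and Cauchy–Schwarz inequalities,
$$
\mathbb E^\pi[\gamma^\tau y_\tau^2]\le H\sum_{i<T}\gamma^i\,\mathbb E^\pi\Gamma_{n_2}^2(X_i)\le y^2 .
$$
Also, $\mathbb E^\pi[\gamma^\tau y'_\tau]\le\mathbb E^\pi y'_0$, and $2\,\mathbb E\,\mathbb E^\pi y_0'\le6TH\delta'\le\varepsilon$. Finally, $J(\pi)\le\mathbb E^\pi J_0+\varepsilon$. Combining these bounds with (S3) proves the theorem. ∎

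## S.4 Proof of Theorem 4

The process starts at the root of a complete $K$-ary tree of depth $D$, and actions select children. Identify the $K^D=2^d$ leaves with $\{-1,1\}^d$. Leaves are absorbing, and rewards at internal nodes are zero. At a leaf $s$, the reward is Bernoulli with mean
$$
r_\theta(s)=\tfrac12+\langle\theta,s\rangle,\qquad\|\theta\|_1\le\tfrac14 .
$$
In the data, the state is a uniform leaf and the action is uniform.

(i) There are at most $2K^{D+1}\le2^{3d}$ state-action pairs. Take $\nu$ uniform on them.

(ii) The only unknown part of any backup is $(1-\gamma)r_\theta(s)$ at a leaf. Estimate $r_\theta(s)$ by
$$
\widehat r(s)=\frac12+\frac1n\sum_{i=1}^n\langle s,S_i\rangle\Big(R_i-\frac12\Big).
$$
Since $\mathbb ES_iS_i^\top$ is the identity, this estimator is unbiased, with variance at most $d/(4n)$. By Chebyshev's inequality, $|\widehat r(s)-r_\theta(s)|\le\sqrt{5d/n}$ with probability at least $0.95$. Substitute $\widehat r(s)-\sqrt{5d/n}$ into the backup and clip the result to $[0,1]$. This satisfies Assumption 2 with $\alpha=0.05$. It has the stated width because $0.05\le\omega=0.19$.

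(iii) Put $\Delta=1/(8\sqrt N)$ and draw $\theta$ uniformly from $\{-\Delta,\Delta\}^d$. These parameters belong to the family because $N\ge d^2$. All Bernoulli means lie in $[1/4,3/4]$. If two parameters differ in one coordinate, the Kullback–Leibler divergence between their data laws is at most
$$
N\,\frac{(2\Delta)^2}{3/16}=\frac13 .
$$
By Pinsker's inequality, their total variation distance is below $1/2$.

A deployed policy learns nothing about $\theta$ before reaching a leaf. Its chosen leaf is therefore a possibly randomized function of the data. By the two-point testing bound, each coordinate of that leaf has the wrong sign with probability at least $1/4$. Each wrong sign costs $2\Delta\gamma^D\ge\Delta/2$. The average regret is thus at least $d\Delta/8=d/(64\sqrt N)$.

Finally, $H\Gamma_{N/d}=\sqrt{20}\,d/\sqrt N$ and $64\sqrt{20}<300$. ∎

## S.5 Proof of Theorem 5

**Proof of (i).** Put $\phi(z)=\int f\,dp_o(\cdot|z)$. This function takes values in $[0,1]$ and is $\Lambda$-Lipschitz. By (1), $Pf(s,a)=\int\phi\,d\nu_{s,a}$.

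Condition on the first two parts of the fold and on the variables $(S,A,M)$ in the third. The matched tuples are distinct, so the $Y_i$ are independent. The mean of $Y_i$ is within $\Lambda e_{3i}$ of $\phi(z_i)$.

Next, condition only on the variables $(S,A)$ in the first part and $S$ in the second. The $\phi(z_i)$ are independent. By Assumption 3, the mean of $\phi(z_i)$ is within $\Lambda^2(e_{1i}+e_{2i})$ of $Pf(x)$.

Apply Hoeffding's inequality to each of these two averages with deviation $1.5/\sqrt k$. With probability at least $1-4e^{-4.5}>0.95$,
$$
|\bar Y-Pf(x)|\le\Lambda^2\bar e+3/\sqrt k .\tag{S6}
$$
This proves (i).

**Proof of (ii).** Fix a covered pair $(s,a)$ and run the procedure at $x=(s,\iota(a))$. Assumption 3 gives $|Pf(x)-Pf(s,a)|\le\Lambda^2N^{-1/2}$. By Markov's inequality, $\bar e\le10\,\mathbb E\bar e$ with probability at least $0.9$. Since $0.05+0.1\le\omega$, (S6) shows that we may take
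$$
\Gamma_n(s,a)=\Lambda^2N^{-1/2}+20\Lambda^2\,\mathbb E\bar e+6/\sqrt k .\tag{S7}
$$
The first and last terms are $O(u_n)$. It remains to bound $\mathbb E\bar e$.

Put $u=C_1u_n$ and $\lambda=n'u^{d_s+d_a+d_m}/c$. For a sufficiently large constant $C_1$ and all $n\ge3$,
$$
n'u^{d_s+d_a}\ge12c^2k,\qquad\lambda\ge16\log n .
$$
We may assume $n\ge3$ and $u\le1$, since otherwise the width $1$ is already $O(u_n)$.

The number of first-part tuples within $u$ of $(s,a)$ is binomial with mean at least $\max\{2k,16\log n\}$. The same holds for the number of second-part states within $u$ of $s$. By the Chernoff bound, with probability at least $1-2/n$ we have $e_{1i}\le2u$ and $e_{2i}\le u$ for all $i$. All distances are at most one and $u\ge1/n$, so $\mathbb E(e_{1i}+e_{2i})=O(u)$.

Condition on the variables $(S,A)$ in the first part and $S$ in the second. Using optimal Wasserstein couplings independently over $i$, construct i.i.d. points $z_i^*\sim\nu_{s,a}$, independent of the third part, such that
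$$
\mathbb E\operatorname{dist}(z_i,z_i^*)\le\Lambda\,\mathbb E(e_{1i}+e_{2i}+u)=O(u).
$$

Given $z_i^*$, the number of third-part tuples within $u$ of it is binomial with mean at least $\lambda$. This number exceeds $\lambda/2$ except with probability $e^{-\lambda/8}\le n^{-2}$. The number of other points $z_j^*$ within $2u$ is binomial with mean at most $cku^{d_a+d_m}\le\lambda/12$. This number is below $\lambda/2$ except with probability $2^{-\lambda/2}\le n^{-2}$.

With probability at least $1-2/n$, both statements hold for every $i$. We can then assign the $z_i^*$, one at a time, to distinct tuples within distance $u$. Indeed, a tuple within $u$ of $z_i^*$ can have been taken only by a point within $2u$ of $z_i^*$, and there are more such tuples than such points.

Use the same assignment for the $z_i$. The triangle inequality and the optimality of the procedure's matching give $\mathbb E[k^{-1}\sum_ie_{3i}]=O(u)$. Hence (S7) is $O(u_n)$ at every covered pair. Take $\Gamma_n=C_0u_n$ at covered pairs and $\Gamma_n=1$ elsewhere, and apply Theorem 2.

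**Proof of (iii).** Let all states be independent and uniform, and let offline actions be uniform. Given $(s,a)$, let $M$ have density $1+(2m_1-1)\psi(s,a)$ on $[0,1]^{d_m}$. Let $R$ be Bernoulli with mean equal to the first coordinate of $M$. The mean reward is then $1/2+\psi(s,a)/6$. If $|\psi|\le1/4$ and $\psi$ is 1-Lipschitz, Assumption 3 holds with $\Lambda=1$ and every pair is covered.

Take $u\le1/4$ with $1/(2u)$ an integer. Partition the state cube into cubes of side $2u$ with centers $s_j$. Fix actions $a^+$ and $a^-$ at distance at least $2u$. For a sign vector $\xi$, put
$$
\psi_\xi(x)=\sum_j\xi_j\Big[\big(u-\operatorname{dist}(x,(s_j,a^+))\big)_+-\big(u-\operatorname{dist}(x,(s_j,a^-))\big)_+\Big].
$$
These functions are 1-Lipschitz and bounded by $u$. Changing one sign changes $\psi_\xi$ by at most $2u$ on a set of probability $O(u^{d_s+d_a})$. The divergence between the corresponding data laws is therefore $O(Nu^{2+d_s+d_a})$. Choose $u$ of order $N^{-1/(2+d_s+d_a)}$, small enough that their total variation distance is at most $1/2$.

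If $\operatorname{dist}(s,s_j)\le u/2$, changing $\xi_j$ negates $\psi_\xi(s,\cdot)$, whose maximum is at least $u/2$ under either sign. The two one-step regrets of any action at $s$ thus sum to at least $u/6$. Such states have total probability $2^{-d_s}$. Averaging over $\xi$ and applying the two-point bound gives expected regret at least $2^{-d_s}u/24$ at time zero.

Actions do not affect future states, so later steps contribute nonnegative regret. Time zero has weight $1/H$ in $J$, which proves (iii). ∎
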